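# Deciding to Model Everything: Dimension-Free Regret for Multi-Resolution and Factored MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard argument for compressed, value-equivalent models is that an agent cannot afford to learn every part of a large environment. Arumugam and Van Roy illustrate it with a multi-resolution MDP, in which $N$ small MDPs with reward scales $w_1,\dots,w_N$ are driven by one shared action. We determine the minimax regret of this problem. With $S$ states per component, $A$ actions, $K$ episodes, and component rewards that are known or observed, it is
$$\|w\|_2\sqrt{SAK}+SA\|w\|_1,$$
up to a polynomial in the horizon and logarithms that do not involve $N$. For an average of $N$ components the leading term therefore *falls* like $N^{-1/2}$, whereas earlier bounds for factored MDPs grow polynomially in $N$. The upper bound needs no prior and extends to interacting components. Its main ingredient is a form of optimism that converges in few rounds of adaptivity, whatever the size of the state space. We also show that, under independent Dirichlet priors, uncompressed posterior sampling attains the first term with no second term.

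## 1 Introduction

Regret bounds for model-based reinforcement learning, whether obtained through optimism or posterior sampling, usually charge the agent for the size of its model. This suggests that an agent in a large environment should learn something smaller. The value equivalence principle [1] proposes keeping only what planning needs. Arumugam and Van Roy [2] use rate-distortion theory to choose such a compression, and they motivate their work with the case $w_n=1/n$ of the following environment.

**Example 1 (Multi-resolution MDP).** There are $N$ component MDPs, each with $S$ states per timestep and the same $A$ actions. Component $n$ has rewards in $[0,w_n]$. Each action is applied to all components, which move independently, and their rewards are added.

They argue that Posterior Sampling for Reinforcement Learning (PSRL) [3] will waste time on the fine components. Their regret bounds depend on an information ratio that is left unbounded, so they give no rate for this example. It leaves a basic question: *what does it cost to model one more component?*

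We show that, to leading order, component $n$ adds only $w_n^2$ under a square root. An agent that emits $H\log A$ nats per episode cannot steer all components toward their own modeling errors at once. Along every trajectory it can choose, independent errors cancel.

The obstacle is that exploration destroys independence, because what an agent observes depends on its earlier errors. Fresh data restore independence, but they are affordable only if the agent rarely replans. Greedy optimism may have to replan for each of many groups of components. We remove this obstacle with a regularizer that makes one policy explore for all nearly optimistic policies at once.

Section 3 formulates the problem, Section 4 presents the algorithm, and Section 5 gives upper and lower bounds. Related work, discussion, and all proofs are in the appendix.

## 2 Preliminaries

Logarithms are natural and $[n]=\{1,\dots,n\}$. For a kernel $P$ and a function $f$, we write $(Pf)(s,a)$ for the mean of $f$ under $P(\cdot\mid s,a)$.

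### 2.1 Selection and Concentration

A *trajectory tree* [4] samples one successor state for every sequence of at most $H$ actions. Running a policy down an independent tree gives a trajectory with the correct law. The tree has only $A^H$ paths, so the following standard bound [5] controls any way of choosing one.

**Lemma 1.** Let $\eta>0$, and suppose $\mathbb E e^{\eta(Z_i-b_i)}\le1$ for each $i$ in a finite set $I$, where $Z_i,b_i$ are random. Then every random index $\hat\imath$ satisfies $\mathbb E[Z_{\hat\imath}-b_{\hat\imath}]\le\eta^{-1}\log|I|$.

Indeed, $Z_{\hat\imath}-b_{\hat\imath}\le\eta^{-1}\log\sum_ie^{\eta(Z_i-b_i)}$, and Jensen's inequality applies. We also use three known facts, valid for all real $\eta$.

**Fact 1 ([6]).** If $Z$ is a function of independent variables, and changing the $i$th changes $Z$ by at most $c_i$, then $\mathbb Ee^{\eta(Z-\mathbb EZ)}\le\exp(\eta^2\sum_ic_i^2/8)$.

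**Fact 2 ([7]).** If $p$ is Dirichlet with parameters summing to $c$, and $\max g-\min g\le\iota$, then $\mathbb Ee^{\eta\langle p-\mathbb Ep,g\rangle}\le\exp\big(\eta^2\iota^2/(8(c+1))\big)$.

For indicator functions $g$ this is the bound for Beta distributions in [7]. The general case follows by convexity.

**Fact 3 ([8]).** Let $\theta$ be a Gaussian with identity covariance on an affine subspace parallel to $E$, conditioned on a convex set. Then $\mathbb Ee^{\eta\langle\theta-\mathbb E\theta,\psi\rangle}\le\exp(\eta^2\|\Pi_E\psi\|_2^2/2)$, where $\Pi_E$ is orthogonal projection.

## 3 Problem Formulation

We consider an episodic factored MDP with horizon $H$ and $A\ge2$ actions. Its variables, called *nodes*, form finite layers $\mathcal V_1,\dots,\mathcal V_H$. The initial state $s_1$ is fixed, and $s_{h+1}=(s^v)_{v\in\mathcal V_h}$.

Each node $v\in\mathcal V_h$ has known parents in $\mathcal V_{h-1}$ (none if $h=1$) and its own set of $X_v$ *rows*. A known function of the action and the parents' values selects a row $x_v=x_v(s_h,a_h)$. The node then draws its value from an unknown distribution $P_{x_v}$ on a finite set, independently of the other nodes. It pays a known reward $r_v(s^v)\in[0,w_v]$, where $w_v>0$. An unknown or random reward that is observed can be made part of the node's value.

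Three quantities enter our bounds:
$$W_1=\sum_vw_vX_v,\qquad W_2=\Big(\sum_vw_v^2X_v\Big)^{1/2},\qquad L=\max_v\frac1{w_v}\sum_{v'\succeq v}w_{v'}.$$
Here $v'\succeq v$ means that $v'$ is $v$ or a descendant of $v$. We call $L$ the *spread*.

Example 1 has one node for each component and timestep. The node's value is the component's next state and reward. Thus
$$L=H,\qquad W_1=HSA\|w\|_1,\qquad W_2=\sqrt{HSA}\,\|w\|_2.\tag{1}$$
Stationary components are a special case.

Let $J(\pi)$ be the expected return of a policy and $V^\star$ its maximum. Over $K\ge2$ episodes with policies $\pi^{(k)}$, define
$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\big(V^\star-J(\pi^{(k)})\big).$$
Its average over a prior is $\mathrm{BayesRegret}(K)$. The notation $\widetilde O$ hides only powers of $\log(AHKL)$.

## 4 Optimism in Few Rounds

### 4.1 Masked Models

A *mask* assigns a probability $u(x)$ to each row. It defines a kernel $P^u$ in which nodes can take an extra value $\dagger$.

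A node is *active* if none of its parents equals $\dagger$. An active node is *struck* with probability $u(x_v)$, and otherwise draws from $P_{x_v}$. Struck and inactive nodes take the value $\dagger$.

An agent can execute a policy for $P^u$ in the real MDP by flipping these coins itself and hiding the affected nodes. For such a policy, $J(\pi)$ denotes the resulting real value.

For a masked state $s$, let $r(s)$ be the reward of its visible nodes and $D(s)$ the total weight $w_v$ of its hidden nodes. For a function $\phi$ on rows, put
$$\mathcal D_u(\pi)=\mathbb E^{u,\pi}\sum_hD(s_{h+1}),\qquad B_u^\pi(\phi)=\mathbb E^{u,\pi}\sum_{v\text{ active}}w_v\phi(x_v).$$
Every hidden node is struck or descends from a struck node, so
$$B_u^\pi(u)\le\mathcal D_u(\pi)\le L\,B_u^\pi(u).\tag{2}$$

### 4.2 Pricing What Is Hidden

Set $\mu=1/(AHK)$ and $\gamma=1/(H\log(1/\mu))\le1$. A history-dependent policy is *smooth* if it always gives each action probability at least $\mu$.

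For a history $\xi_h=(s_1,a_1,\dots,a_h,s_{h+1})$, let $\pi(\xi_h)$ be the product of the policy's action probabilities along it. For $z\in[2,3]$, define
$$F_{u,z}(\pi)=\mathbb E^{u,\pi}\sum_{h=1}^H\Big[r(s_{h+1})+\Big(z+\gamma\log\frac1{\pi(\xi_h)}\Big)D(s_{h+1})\Big],$$
and let $\Phi(u,z)$ be its maximum over smooth policies.

The factor multiplying $D$ is the *price* of hidden weight, and it lies in $[2,4]$. It rises with the surprisal of the agent's own actions. The policy is thus rewarded for diversity on exactly those trajectories that carry uncertainty, however rare they are.

Adding the current price $y$ to the state gives a dynamic program. With $V_{H+1}=0$,
$$\begin{aligned}f_h(s',y)&=r(s')+yD(s')+V_{h+1}(s',y),\\ V_h(s,y)&=\max_{q}\sum_aq_a\Big(P^uf_h\big(\cdot,\,y+\gamma\log\tfrac1{q_a}\big)\Big)(s,a).\end{aligned}\tag{3}$$
The maximum is over distributions with all $q_a\ge\mu$, and $V_h$ is defined for $y\in[2,3+(h-1)/H]$. Then $\Phi(u,z)=V_1(s_1,z)$.

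Let $V^\circ=\Phi(0,z)$ be the best real value of a smooth policy. Mixing an optimal policy with uniform actions gives $V^\star-V^\circ\le W_1/K$. Every smooth $\pi$ satisfies
$$F_{u,z}(\pi)\le J(\pi)+4\mathcal D_u(\pi)\le V^\circ+4\mathcal D_u(\pi).\tag{4}$$

### 4.3 Masked Optimism for Reinforcement Learning

The algorithm uses the parameters
$$\beta=\frac\gamma{20L},\qquad T=1+\Big\lceil\frac{2\log K}\beta\Big\rceil,\qquad\alpha=\frac\beta{16T},\qquad\Lambda=\log(6KA^H),$$
$$\eta=\frac{\sqrt{K\Lambda}}{(TL)^{3/2}W_2},\qquad\kappa_v=12\log(KT)+\frac{4\eta L^2w_v}\alpha,$$
together with prices $z_t=3-t/T$ and batch sizes $m_t=\lceil(1-\beta/2)^{1-t}\rceil$.

> **Algorithm 1: Masked Optimism**
>
> Set $u_1\equiv1$. For $t=1,\dots,T$, stopping after $K$ episodes:
>
> 1. **Estimate.** Separately for each $h\in[H]$, run every earlier policy $\pi_j$, with its mask $u_j$, for $m_j$ new episodes. Call these episodes *fold $h$*. Estimate each row of layer $h$ by its empirical distribution in fold $h$, using a fixed default for unvisited rows.
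> 2. **Plan.** Solve (3) with these estimates and the mask $u_t$. Let $\pi_t$ be the greedy policy from initial price $z_t$.
> 3. **Unmask.** Run $\pi_t$, with mask $u_t$, for $m_t$ episodes. If row $x$ of node $v$ is used in $c_t(x)$ of them, set $u_{t+1}(x)=\min\{u_t(x),\kappa_v/c_t(x)\}$.

Estimates and counts use the real, unmasked trajectories, and $\kappa_v/0=\infty$. Since $m_T\ge K$, the schedule covers all $K$ episodes. It has only $T=\widetilde O(HL)$ rounds.

## 5 Regret Analysis

We first bound the regret of Algorithm 1, then show that the bound is optimal for Example 1 up to horizon and logarithmic factors, and finally return to posterior sampling.

### 5.1 A Dimension-Free Regret Bound

The value functions in (3) are not additive over nodes, but they are regular enough for our purposes.

**Lemma 2.** For any row distributions and any mask:

- (a) Changing the value of node $v$ changes $f_h(s',y)$ by at most $4Lw_v$.
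- (b) Hiding a visible node $v$ raises $f_h(s',y)$ by at least $w_v$.
- (c) The function $f_h(s',\cdot)$ is $W_1$-Lipschitz.

The next lemma is the central step. Lowering the mask on the rows used by *one* nearly optimal policy lowers the optimism of *all* policies by a fixed factor.

**Lemma 3.** Let $0\le u'\le u$ with $u>0$. Let $\pi$ be smooth, and put $\zeta=\Phi(u,z)-F_{u,z}(\pi)$. Then
$$0\le\Phi(u',z)-V^\circ\le(1-\beta)\big(\Phi(u,z)-V^\circ\big)+\zeta+8\beta L\,B_u^\pi(u').$$

For the analysis, imagine that all $T$ rounds are completed. Define the excess optimism and the planning error, both in the true MDP, by
$$e_t=\Phi(u_t,z_{t-1})-V^\circ,\qquad\zeta_t=\Phi(u_t,z_t)-F_{u_t,z_t}(\pi_t).$$
The estimated model may be far from the truth in total variation. It is nevertheless nearly value equivalent along the trajectories that an agent can select.

**Lemma 4.** With $\lambda=H\Lambda/\eta+(2H+4L)W_1/K$, we have $\mathbb E\zeta_t\le\frac\beta4\mathbb Ee_t+4\lambda$.

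These lemmas give our main result.

**Theorem 1.** In every factored MDP of Section 3, Algorithm 1 satisfies
$$\mathrm{Regret}(K)=\widetilde O\Big((HL)^5\,W_2\sqrt K+(HL)^4\,W_1\Big).$$

Neither the number of nodes nor the number of values per node appears separately. For example, take $N$ sites on a grid of fixed dimension, with nearest-neighbor interactions, weights $1/N$, and $X$ rows per node. Then $L$ is polynomial in $H$, and the regret is $\widetilde O\big(\mathrm{poly}(H)(\sqrt{XK/N}+X)\big)$.

### 5.2 Specializing to Multi-Resolution MDPs

Both terms are necessary for every choice of reward scales.

**Theorem 2.** Let $H\ge\lceil\log_AS\rceil+1$ and $K\ge SA$. For every $w$ and every algorithm, some multi-resolution MDP with observed component rewards has
$$\mathrm{Regret}(K)\ge\max\Big\{\tfrac1{23}\|w\|_2\sqrt{SAK},\ \tfrac14SA\|w\|_1\Big\}.$$

Substituting (1) into Theorem 1 gives the matching upper bound.

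**Corollary 1.** Under these conditions, the minimax regret of Example 1 is at least a constant times $\|w\|_2\sqrt{SAK}+SA\|w\|_1$, and at most
$$\widetilde O\big(H^{21/2}\|w\|_2\sqrt{SAK}+H^9SA\|w\|_1\big).$$

For $w_n=1/n$, the number of components enters only through an additive term proportional to $\log N$. For $w_n=1/N$, regret is polylogarithmic in $K$ throughout the range $K\le N$, with no gap assumption.

### 5.3 Performance Guarantees for Posterior Sampling

In each episode, PSRL draws an MDP from its posterior and follows an optimal policy for that draw. The $\|w\|_1$ term above comes from components that share one unknown. It disappears under independent priors.

**Theorem 3.** Give the rows independent Dirichlet priors, with arbitrary supports and parameters. Suppose that, almost surely, changing node $v\in\mathcal V_h$ changes $r+V^\star_{h+1}$ by at most a constant $\iota_v$, where $V^\star_{h+1}$ is the optimal value function. Then PSRL satisfies
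$$\mathrm{BayesRegret}(K)\le\sqrt{\tfrac12HK\,(\log A)(1+\log K)\sum_v\iota_v^2X_v}.$$
One may always take $\iota_v=Lw_v$.

For $w_n=1/n$ this is $\widetilde O(H^2\sqrt{SAK})$ uniformly in $N$. The bound for the whole environment is at most $\pi/\sqrt6$ times the bound for its first component.

In [2], rewards are deterministic and unknown, and only their sum is observed. In that case the prior decides whether dimension-free learning is possible.

**Theorem 4.** Consider Example 1 with $w_n=1/n$ and unknown deterministic rewards $r_{n,h}(s,a)$. Suppose only their sum is observed at each step.

- (a) Give the transitions the prior of Theorem 3. Independently, let the variables $n\,r_{n,h}(s,a)$ be independent unit-variance Gaussians conditioned on $[0,1]$. Then PSRL has $\mathrm{BayesRegret}(K)=\widetilde O(H^2\sqrt{SAK})$, uniformly in $N$.
- (b) For $S=A=2$, $H\ge2$ and $N=2^H$, there is a prior with known transitions under which every algorithm has $\mathrm{BayesRegret}(K)\ge\frac1{16}\min\{K,N/2\}$.

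## 6 Conclusion

We determined how the regret of a multi-resolution MDP depends on its reward scales, its component sizes, and the number of episodes. When actions are few and each factor has limited reach, the leading statistical cost of a factor is quadratic in its weight. An agent can then model everything and still attain the optimal rate, up to horizon and logarithmic factors. Memory and computation remain good reasons to compress.

## A Related Work

Efficient learning in factored MDPs begins with Kearns and Koller [9], and regret bounds with Osband and Van Roy [10]. The sharpest general bounds we know are those of Tian et al. [11] and Chen et al. [12]. For Example 1 with $w_n=1/N$, ignoring the horizon, they are of order $\sqrt{NSAK}$ or larger. Corollary 1 improves the leading term by a factor of $N$. Lower bounds that give each factor its own action do not conflict with ours, because $\log A$ then grows linearly in $N$.

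Efroni et al. [13] obtain logarithmic dependence on the number of factors when all but a few are uncontrolled and irrelevant to reward. Gast et al. [14] study Markovian bandits, in which one component moves at a time. In our setting every factor may be controlled and rewarded. Cancellation among independent errors is also exploited in combinatorial semi-bandits [15].

Theorem 3 uses independence across timesteps as Osband and Van Roy [16] do. Paying for action entropy instead of a union bound over states appears in O'Donoghue's analysis of K-learning [17]. Goo and Hong [18] give a recent treatment of the minimax optimality of PSRL.

Algorithm 1 draws on several earlier ideas. Masking is a randomized, per-node version of the absorbing state of R-max [19], and inverse-count bonuses appear in [20]. Separating data to restore independence follows Auer [21], and rerunning earlier policies is standard with policy covers [22]. Tabular learning with few batches is studied in [23]. Lemma 3 was inspired by multiplicative methods for positive linear programs and optimal design [24, 25]. To our knowledge, the uncertainty-weighted trajectory entropy in $F_{u,z}$ and the resulting contraction are new.

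## B Discussion

### B.1 The Role of the Spread

A polynomial dependence on $L$ cannot be removed from Theorem 1. Let $A=2$ and $n=2^j$, and give every node weight $1/n$.

Use $j$ layers to encode the action sequence in one-hot form. In the next layer, only one unknown position passes its value on. An OR tree of depth $j$ collects that layer, and $n$ final nodes copy its root and each pay $1/n$ when it equals one.

There are fewer than $5n$ nodes, each with at most four rows. At $K=n$ we therefore have $W_2\sqrt K+W_1\le25$, with $H=2j+2$ and $L\le5n$. The regret is at least $n/4$, by (12) below.

### B.2 From Theory to Practice

We have not determined the optimal dependence on the horizon, and the powers in Theorem 1 are large. The algorithm must know the graph and the weights. Its planning step is a dynamic program over joint states, so our guarantees are statistical and do not imply efficient computation.

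## C Proof of Lemma 2

We use backward induction in (3). In each case we compare the two maximands at the same $q$.

For (a), we prove more. If two states differ only on a set $U$, their values of $f_h$ differ by at most four times the weight of $U$ and its descendants. Each node's immediate payoff lies in $[0,4w_v]$. Under the same action, the successor states can be coupled to differ only on children of $U$. This gives the induction step, and $U=\{v\}$ gives (a).

For (b), hiding $v$ replaces a payoff of at most $w_v$ by $yw_v\ge2w_v$. The successor states can be coupled so that the new one is the old one with more nodes hidden. By induction, $V_{h+1}$ does not decrease.

For (c), a shift in $y$ shifts every later price by the same amount, and the total weight of all nodes is at most $W_1$. ∎

## D Proof of Lemma 3

Write $F=F_{u,z}$, $\Phi=\Phi(u,z)$, $\Phi'=\Phi(u',z)$ and $B^\pi=B_u^\pi$.

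**Lowering the mask.** Let $V'_h,f'_h$ solve (3) for $u'$, and let $\pi'$ be their greedy policy. Couple $P^u$ and $P^{u'}$ so that $P^u$ strikes more nodes. Lemma 2(b) gives, at every price,
$$(P^uf'_h)(s,a)\ge(P^{u'}f'_h)(s,a)+\sum_{v\in\mathcal V_h\text{ active}}w_v(u-u')(x_v).$$
Run $\pi'$ under $P^u$ and telescope the values $V'_h$. This yields $F(\pi')\ge\Phi'+B^{\pi'}(u-u')$. With $\zeta'=\Phi-F(\pi')\ge0$, we obtain
$$\zeta'+B^{\pi'}(u-u')\le\Phi-\Phi'.\tag{5}$$
This step does not need $u>0$. It shows that $\Phi(\cdot,z)$ is nondecreasing in the mask, so $\Phi'\ge\Phi(0,z)=V^\circ$.

**Nearly optimal policies meet the same uncertainty.** Under $P^u$, a history $\xi$ has probability $\pi(\xi)\rho(\xi)$, where $\rho$ does not depend on the policy. Let $D(\xi)$ be the hidden weight of its last state, and let $\varphi(p)=p\log(1/p)$. Then $F(\pi)$ is a linear function of the numbers $\pi(\xi)$ plus
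$$\gamma\sum_\xi\rho(\xi)D(\xi)\varphi(\pi(\xi)),$$
where the sum runs over histories of all lengths.

Choosing between $\pi$ and $\pi'$ by an initial fair coin is equivalent to a policy $\bar\pi$ with $\bar\pi(\xi)=(\pi(\xi)+\pi'(\xi))/2$. Its action probabilities are convex combinations of those of $\pi$ and $\pi'$, so it is smooth. Put
$$\delta(\xi)=\varphi(\bar\pi(\xi))-\tfrac12\varphi(\pi(\xi))-\tfrac12\varphi(\pi'(\xi)).$$
Since $F(\bar\pi)\le\Phi$,
$$\gamma\sum_\xi\rho(\xi)D(\xi)\delta(\xi)\le\tfrac12(\zeta+\zeta').\tag{6}$$

Write $p=\pi(\xi)$ and $p'=\pi'(\xi)$. By Pinsker's inequality,
$$\delta(\xi)=\frac{p+p'}2\,\mathrm{KL}\Big(\mathrm{Ber}\big(\tfrac p{p+p'}\big)\,\Big\|\,\mathrm{Ber}\big(\tfrac12\big)\Big)\ge\frac{(p-p')^2}{4(p+p')}\ge\frac{(\sqrt p-\sqrt{p'})^2}4.$$
Hence $p'\le2p+8\delta(\xi)$.

Let $g(\xi)$ be the sum of $w_vu'(x_v)/u(x_v)$ over the nodes struck in the last step of $\xi$. Then $0\le g\le D$, and $\sum_\xi\rho(\xi)\pi(\xi)g(\xi)=B^\pi(u')$ for every policy. Multiply $p'\le2p+8\delta(\xi)$ by $\rho(\xi)g(\xi)$, sum, and apply (6):
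$$B^{\pi'}(u')\le2B^\pi(u')+\frac4\gamma(\zeta+\zeta').\tag{7}$$

**Combining the bounds.** By (4) and (2), then (7), and then (5),
$$\begin{aligned}\Phi-V^\circ&\le\zeta'+4L\,B^{\pi'}(u)\\&\le\zeta'+4L\,B^{\pi'}(u-u')+8L\,B^\pi(u')+\frac{16L}\gamma(\zeta+\zeta')\\&\le\frac{20L}\gamma\big(\Phi-\Phi'+\zeta\big)+8L\,B^\pi(u').\end{aligned}$$
The last line also uses $\gamma\le1\le L$. Multiply by $\beta=\gamma/(20L)$ and rearrange. ∎

## E Proof of Lemma 4

Fix $t$ and write $u=u_t$. Hats denote the estimated kernel and its solution of (3). Define
$$\varepsilon_h(s,a,y)=\big((\widehat P^u-P^u)\widehat f_h(\cdot,y)\big)(s,a).$$
Along a trajectory, $\varepsilon_h$ is evaluated at $s_h$, $a_h$ and the price after step $h$.

We first show that every smooth policy $\pi$, even one that depends on the new data, satisfies
$$\mathbb E\Big[\mathbb E^{u,\pi}\sum_h|\varepsilon_h|\Big]\le\alpha\,\mathbb EB_u^\pi(u)+\lambda.\tag{8}$$

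**Rows with too few samples.** Let $n(x)$ be the number of samples of row $x$, belonging to node $v$, in its fold. Call $x$ *deficient* if $u(x)<1$ and $n(x)<\kappa_v/(2u(x))$.

If $x$ is deficient, then $u(x)=\kappa_v/c$ for some count $c=c_j(x)>\kappa_v$ with $j<t$. The rerun of batch $j$ in this fold then has a count $c'<c/2$.

For fixed $j$, given $\pi_j$ and $u_j$, the counts $c,c'$ are independent $\mathrm{Binomial}(m_j,d)$ variables for some $d$. Thus
$$\mathbb E\big[(4/3)^c(2/3)^{c'}\big]=(1-d^2/9)^{m_j}\le1.$$
Since $\frac43\sqrt{2/3}>e^{1/12}$, Markov's inequality bounds the probability of $\{c>\kappa_v,\ c'<c/2\}$ by $e^{-\kappa_v/12}$. A union bound over $j$ shows that $x$ is deficient with probability at most $1/K$.

Define $Z_h$ like $\varepsilon_h$, but replace each deficient row of layer $h$ by its true distribution, keeping $\widehat f_h$ unchanged. By Lemma 2(a), each replacement changes the result by at most $4Lw_v$. Summed over all layers, the expected change is at most $4LW_1/K$.

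**Cancellation at a fixed point.** Condition on the earlier rounds, the other folds, and the rows used at step $h$ in fold $h$. This fixes $\widehat f_h$, which depends only on later layers, and it fixes the deficient rows of layer $h$. The layer-$h$ outcomes in fold $h$ remain independent across episodes and nodes.

Fix $(s,a,y)$. Rows with $u(x)=1$ have no effect on $\widehat P^u$. Every other estimated row entering $Z_h(s,a,y)$ is unbiased, and these estimates are independent. Since $Z_h$ is multilinear in them, it has mean zero.

Changing one sample of row $x_v$ changes $Z_h$ by at most $4Lw_v/n(x_v)$. By Fact 1 and $n(x_v)\ge\kappa_v/(2u(x_v))$,
$$\log\mathbb Ee^{\pm\eta Z_h(s,a,y)}\le4\eta^2L^2\sum_v\frac{w_v^2u(x_v)}{\kappa_v}\le\eta\alpha\sum_vw_vu(x_v).\tag{9}$$
The sums run over the active nodes of layer $h$.

**Selection by the policy.** Given $u$, draw a trajectory tree of $P^u$ independently of all data, and run $\pi$ down it. Round the price after step $h$ down to the grid $\{2+i/K\}$. By Lemma 2(c), this changes $Z_h$ by at most $2W_1/K$.

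Inequality (9) holds conditionally on the tree for every path, grid point and sign. There are at most $2(2K+1)A^H\le e^\Lambda$ such triples. Lemma 1 therefore bounds the expected selected value of $|Z_h|$ by $\Lambda/\eta$ plus $\alpha$ times the expected sum $\sum_vw_vu(x_v)$. Summing over $h$ and adding the two approximation errors proves (8).

**The planning error.** Let $\pi^\circ$ maximize $F_{u,z_t}$. Telescoping $\widehat V_h$ under the true kernel $P^u$ gives
$$F_{u,z_t}(\pi^\circ)\le\widehat V_1(s_1,z_t)+\mathbb E^{u,\pi^\circ}\sum_h|\varepsilon_h|,$$
$$F_{u,z_t}(\pi_t)\ge\widehat V_1(s_1,z_t)-\mathbb E^{u,\pi_t}\sum_h|\varepsilon_h|.$$
The second inequality holds because $\pi_t$ is greedy.

For any smooth $\pi$, we have $F_{u,z_{t-1}}(\pi)=F_{u,z_t}(\pi)+\mathcal D_u(\pi)/T$. The left side is at most $V^\circ+e_t$, and $\Phi(u,z_t)\ge V^\circ$. Hence
$$\mathcal D_u(\pi^\circ)\le Te_t,\qquad\mathcal D_u(\pi_t)\le T(e_t+\zeta_t).\tag{10}$$
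Combining (8), (2) and (10) gives
$$\mathbb E\zeta_t\le\alpha T(2\mathbb Ee_t+\mathbb E\zeta_t)+2\lambda.$$
Since $\alpha T=\beta/16\le1/2$, the lemma follows. ∎

## F Proof of Theorem 1

Let $G=\sum_vw_vX_v\kappa_v$ and $q_t=(1-\beta/2)^{t-1}$, so that $1\le m_tq_t\le2$.

Given $\pi_t$ and $u_t$, the count $c_t(x)$ is $\mathrm{Binomial}(m_t,d)$, where $d$ is the probability that row $x$ is used. The probability that it is used while its node is active is at most $d$. Also,
$$u_{t+1}(x)\le\frac{2\kappa_v}{1+c_t(x)},\qquad\mathbb E\frac d{1+c_t(x)}\le\frac1{m_t}.$$
Summing over rows gives $\mathbb EB_{u_t}^{\pi_t}(u_{t+1})\le2Gq_t$.

Apply Lemma 3 to $(u_t,u_{t+1},z_t,\pi_t)$, and note that $\Phi(u_t,z_t)\le\Phi(u_t,z_{t-1})$. With Lemma 4,
$$\mathbb Ee_{t+1}\le\big(1-\tfrac{3\beta}4\big)\mathbb Ee_t+4\lambda+16\beta LGq_t.$$
Since $e_1\le4W_1\le G$, induction yields $\mathbb Ee_t\le64LGq_t+6\lambda/\beta$. Applying Lemma 4 again,
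$$\mathbb E[e_t+\zeta_t]\le128LGq_t+16\lambda/\beta.\tag{11}$$

By (4), (10) and $\Phi(u_t,z_t)\ge V^\circ$,
$$V^\circ-J(\pi_t)\le\zeta_t+4\mathcal D_{u_t}(\pi_t)\le5T(e_t+\zeta_t).$$
The schedule is deterministic. It runs $\pi_t$ at most $HTm_t$ times, and it runs $K$ episodes in all. Using (11) and $V^\star-V^\circ\le W_1/K$,
$$\mathrm{Regret}(K)\le W_1+1280\,HT^3LG+80\,TK\lambda/\beta.$$

Now substitute $G=12\log(KT)W_1+64TL^2\eta W_2^2/\beta$ and the values of $\lambda$ and $\eta$. The regret is at most a constant times
$$\frac H\beta T^{5/2}L^{3/2}\,W_2\sqrt{K\Lambda}+\Big(HT^3L\log(KT)+\frac{T(H+L)}\beta\Big)W_1.$$
Finally, $T$ and $1/\beta$ are $\widetilde O(HL)$, and $\Lambda=\widetilde O(H)$. ∎

## G Proof of Theorem 2

Give all components the same known deterministic dynamics, in which the first $H-1$ actions select one of $S$ states. Only the last step pays. The agent then faces a bandit with $n_0=SA$ arms, and we choose one special arm uniformly at random.

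**The second term.** Let component $n$ pay $w_n$ on the special arm and zero elsewhere. The agent has found that arm by episode $k$ with probability at most $k/n_0$. For $n_0\ge2$, the expected number of failed episodes is therefore at least
$$\sum_{k\le\min\{K,n_0\}}\Big(1-\frac k{n_0}\Big)\ge\frac14\min\{K,n_0\}.\tag{12}$$
Each failure costs $\|w\|_1$.

**The first term.** We follow [26]. Set $\epsilon=\sqrt{n_0/(32K)}<1/4$ and $\epsilon_n=\epsilon w_n/\|w\|_2$. Component $n$ pays $w_n$ with probability $\frac12+\epsilon_n$ on the special arm, and with probability $\frac12$ elsewhere. The gap is $\epsilon\|w\|_2$.

Let $\mathbb P_j$ be the law of the history when arm $j$ is special, and $\mathbb P_0$ its law when no arm is. Let $N_j$ count the pulls of arm $j$. Since $\mathrm{KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac12+\epsilon_n))\le4\epsilon_n^2$, we have $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le4\epsilon^2\mathbb E_0N_j$. Pinsker's and Jensen's inequalities give
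$$\frac1{n_0}\sum_j\mathbb E_jN_j\le\frac K{n_0}+K\sqrt{\frac{2\epsilon^2K}{n_0}}\le\frac{3K}4.$$
The average regret is thus at least $K\epsilon\|w\|_2/4\ge\|w\|_2\sqrt{SAK}/23$. ∎

## H Proof of Theorem 3

Condition on the history before episode $k$. The rows remain independent and Dirichlet. A row used $c_k(x)$ times has parameters summing to at least $c_k(x)$.

Let $M'$ be the sampled MDP, with kernels $P'_h$ and optimal values $V'_h$. Let $\bar M$ be the MDP whose rows are the posterior means. An episode uses each row at most once. Given $M'$, the real trajectory therefore has the law of the sampled policy run in $\bar M$.

The true and sampled optimal values have the same conditional mean. Telescoping $V'_h$ shows that the conditional expected regret of the episode is
$$\mathbb E\sum_h\big((P'_h-\bar P_h)(r+V'_{h+1})\big)(s_h,a_h).\tag{13}$$

Generate the trajectory from a tree of $\bar M$ drawn independently of $M'$. Condition on the tree, fix one path, and let $Z$ be the sum in (13) along it.

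Reveal the layers of $M'$ from last to first. When layer $h$ is reached, $V'_{h+1}$ is already determined. Reveal that layer's rows on the path one node at a time, and then its remaining rows. This writes $Z$ as a sum of martingale differences $\langle P'_{x_v}-\bar P_{x_v},g_v\rangle$. Each $g_v$ is predictable and is an average of $r+V'_{h+1}$ over the other nodes, so its range is at most $\iota_v$. Fact 2 gives, for every $\eta>0$,
$$\mathbb Ee^{\eta Z}\le\exp\Big(\frac{\eta^2}8\sum_v\frac{\iota_v^2}{c_k(x_v)+1}\Big).$$

Apply Lemma 1 to the $A^H$ paths and sum over episodes. The visits to a single row contribute at most $1+\log K$ to the sum of the reciprocals $1/(c_k+1)$. Hence
$$\mathrm{BayesRegret}(K)\le\frac{KH\log A}\eta+\frac\eta8(1+\log K)\sum_v\iota_v^2X_v.$$
Optimizing over $\eta$ gives the bound. The proof of Lemma 2(a), with payoffs in $[0,w_v]$, shows that $\iota_v=Lw_v$ is valid. ∎

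## I Proof of Theorem 4

**(a)** The likelihood factors into a transition part and a reward part, so the two remain independent under the posterior. The episode's expected regret becomes
$$\mathbb E\sum_h\Big[\big((P'_h-\bar P_h)V'_{h+1}\big)(s_h,a_h)+(r'_h-\bar r_h)(s_h,a_h)\Big].$$
Conditionally on the sampled rewards, Appendix H applies to the first term, with $\iota_v=H/n$ for nodes of component $n$. That term contributes $\widetilde O(H^2\sqrt{SAK})$ in total.

For the second term, fix $h$. Let $\theta$ be the vector of rescaled rewards $n\,r_{n,h}(s,a)$. The observed reward is $\langle\theta,\psi\rangle$, where $\psi$ has entry $1/n$ at the current state-action pair of component $n$ and zeros elsewhere.

Let $\psi_k$ be this vector in episode $k$, and let $\sigma_k(\psi)$ be the distance from $\psi$ to the span of $\psi_1,\dots,\psi_{k-1}$. The posterior of $\theta$ is a Gaussian restricted to an affine subspace orthogonal to that span and conditioned on a box. By Fact 3, $\langle\theta'-\bar\theta,\psi\rangle$ is sub-Gaussian with scale $\sigma_k(\psi)\le2$.

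With $b=\sqrt{2\log(KA^H)}$, integrating the tail gives
$$\mathbb E\big(\langle\theta'-\bar\theta,\psi\rangle-b\,\sigma_k(\psi)\big)_+\le\frac2{KA^H}.$$
Summing over the paths of the tree and over episodes, step $h$ contributes at most $2+b\,\mathbb E\sum_k\sigma_k(\psi_k)$.

Let $o_k$ be the Gram–Schmidt unit vectors of the sequence $\psi_k$, with $o_k=0$ when $\sigma_k(\psi_k)=0$. Then $\sum_k\sigma_k(\psi_k)=\sum_k\langle o_k,\psi_k\rangle$, and we split this sum by coordinates.

- Components $n>K$ contribute at most $K(\sum_{n>K}n^{-2})^{1/2}\le\sqrt K$.
- A coordinate $i$ of component $n\le K$ that is used $c_i$ times contributes at most $\sqrt{c_i}/n$, because $\sum_ko_k(i)^2\le1$. Component $n$ therefore contributes at most $\sqrt{SAK}/n$.

Thus $\sum_k\sigma_k(\psi_k)\le(2+\log K)\sqrt{SAK}$. Summing over $h$, the reward terms contribute $\widetilde O(H^{3/2}\sqrt{SAK})$.

**(b)** Index the components $n\in(N/2,N]$ by vectors $b\in\{0,1\}^{H-1}$, and give all other components zero reward. Component $b$ uses its two states to track the parity $\langle b,a_{1:H-1}\rangle \bmod 2$.

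Draw $a^\star$ uniformly from $\{0,1\}^{H-1}$. At the last step, component $b$ pays $1/N\le1/n$ if its parity equals $\langle b,a^\star\rangle \bmod 2$, and zero otherwise.

The total reward is $1/2$ when $a_{1:H-1}=a^\star$, and exactly $1/4$ for every other sequence. The transitions reveal nothing about $a^\star$. Applying (12) with $n_0=N/2$ and gap $1/4$ completes the proof. ∎
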